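# Crystals that share all their 31-body correlations, and a matching bound for generic orthorhombic lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many interatomic potentials sum contributions from clusters containing a bounded number of atoms. They cannot separate structures in which every such cluster is equally frequent. Domina and Ceriotti recently found distinct environments of a single atom that agree on all clusters of up to seven neighbors. We determine how far their mechanism extends when clusters are counted over an entire crystal. On any lattice containing three mutually perpendicular vectors, we construct two noncongruent periodic arrangements of identical atoms in which every cluster of up to 31 atoms has the same density, with mirror images identified. If clusters retain their handedness, we reach 23 atoms. Both numbers are optimal for lattices with finitely many coincidence isometries, which include almost all triclinic, monoclinic and orthorhombic lattices. For these three systems, the generic reconstruction thresholds with mirror images identified are exactly 16, 24 and 32 atoms. The examples also exist on cubic lattices, where we do not prove optimality.

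## I. Introduction

The $\nu$-point correlations of the neighbor density describe the clusters formed by an atom and $\nu$ of its neighbors [2,3]. The lowest orders do not determine the environment [4]. Domina and Ceriotti [1] extended this failure to $\nu=7$, or eight-body order, using rings built from two modules with coprime periods. Each module has an orientation that only becomes visible in clusters of four neighbors. The two members of their pair differ in the *relative* orientation, and seeing it takes eight neighbors. They also showed that this two-module construction cannot go past $\nu=9$.

Their examples are degenerate about one center, and they observe that contributions from the other atoms offer a way out. It is therefore natural to ask how large a degeneracy can be once all atoms have been counted. For crystals, the familiar examples have low order. Homometric structures share their pair statistics [5], the CuPt and D4 alloy orderings share pair and triplet statistics [6], and some periodic structures defeat distance-based graph networks [7].

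Reconstruction up to *translation* is better understood. Six-point correlations suffice for rational weights on a cyclic group [8]. On three-dimensional periodic grids, twelve points suffice and are sometimes needed [9,10]. These results assume that the orientation of each cluster is known, whereas an invariant potential discards it. For rigid motions, Pebody, Radcliffe and Scott proved that 18 points suffice for finite planar sets [11]. Recent degree bounds for polynomial invariants [12] address a different limitation, since they also restrict the spatial resolution.

We show that discarding orientations can multiply the necessary order by four. There are distinct crystals with the same statistics through 31-body order, at every cutoff and every resolution. For almost all orthorhombic lattices, 32-body statistics determine every crystal, however large its unit cell. The degeneracy concerns correlations *summed over centers*. We do not claim that descriptors agree atom by atom.

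## II. Pooled correlations of a crystal

A *crystal* $X$ is a nonempty finite union of cosets of a lattice $\Lambda\subset\mathbb R^3$, each coset carrying a species label. Let $G$ be $O(3)$ or $SO(3)$. Two labeled sets are *$G$-congruent* if they are related by a translation and an element of $G$.

The *$n$-deck* of $X$ records, for each $G$-congruence class of $n$-atom clusters, its number of occurrences per unit volume. There is no restriction on the diameter of a cluster. If two crystals have equal decks through order $n$, their $G$-invariant atom-centered correlations with $\nu\le n-1$ have equal averages over the centers, in every radial and angular channel.

As in Ref. [1], we work with directed counts. Let $f_c$ be the occupancy of species $c$ on the torus $T=\mathbb R^3/\Lambda$, and set

$$
d_n^X(\boldsymbol y,\boldsymbol c)=\sum_{t\in T}\prod_{i=1}^n f_{c_i}(t+y_i).
\tag{1}
$$

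Only finitely many terms are nonzero. Since $f_c^2=f_c$, repeating arguments recovers all lower orders. For a finite group $P\subset G$ preserving $\Lambda$, define

$$
D_n^X=\sum_{g\in P}d_n^{gX}.
\tag{2}
$$

Equality of $D_n$ implies equality of the decks through order $n$. Indeed, the number of clusters per cell in a congruence class is the sum of $d_n$ over the translation classes it contains, and $P$ permutes those classes.

The relevant symmetries of the lattice form its *coincidence group*,

$$
C(\Lambda)=\{g\in O(3):g(\mathbb Q\Lambda)=\mathbb Q\Lambda\},
$$

where $\mathbb Q\Lambda$ is the rational span of $\Lambda$. Lattices with the same rational span are called *commensurate*, and have the same coincidence group. In particular, passing to a supercell does not change it.

## III. Degenerate crystals for high-order correlations

### A. Four hidden signs

**Theorem 1.** *Suppose that $C(\Lambda)\cap G$ contains a group $P\cong\mathbb Z_2^m$, with $0\le m\le3$. Then there are two single-species crystals $X,X'\subset\Lambda$ that are not related by any isometry, but whose decks for $G$ agree through order $8m+7$.*

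If $\Lambda$ contains three mutually perpendicular nonzero vectors, the reflections along them generate such a group with $m=3$. Its rotations form one with $m=2$. The decks therefore agree through **31 atoms** for $O(3)$ and **23 atoms** for $SO(3)$.

We describe the mechanism for $m=3$, leaving the coordinates and proof to Sec. S1. The crystal has four modules, each storing a sign $\sigma_i$. Reflection along axis $i$ reverses $\sigma_i$ and $\sigma_0$. The product $\sigma_0\sigma_1\sigma_2\sigma_3$ is thus invariant, and it takes opposite values in $X$ and $X'$. Any three signs carry no information about it.

Each sign is in turn stored in the phases of four periodic patterns, which we call *shares*. A translation can adjust any three of these phases freely, so all four are needed to read the sign.

Finally, each share is *masked* by a pattern with a coprime period. After averaging over translations, a single atom reveals nothing about the share to which it belongs. A cluster that distinguishes the crystals must consequently contain at least

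$$
4\ \text{signs}\times4\ \text{shares}\times2\ \text{atoms}=32\ \text{atoms}.
$$

Coprime modules and sign words both appear in Ref. [1], in its ring and 13-point examples, respectively. Parity constructions are classical in reconstruction theory [13], coprime factors underlie known failures of the cyclic 3-deck [8,14], and the language of shares and masks is borrowed from additive secret sharing. The task here is to combine the three levels compatibly with the reflections. The module for $\sigma_0$ is special: it uses arithmetic modulo two, so that all three reflections can shift the same phase.

As a consequence, a reflection-invariant site energy that is a polynomial of degree at most 30 in the neighbor density gives the same energy per atom for both crystals. This includes polynomials of degree 15 in the power spectrum, or degree 10 in the reflection-even bispectrum. On a cubic Bravais lattice, filling the vacant sites with a second species gives two binary alloys that no cluster expansion with at most 31 sites per cluster can separate.

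### B. The exact threshold for generic lattices

When $C(\Lambda)$ is finite, it is a product of groups of order two (Sec. S3), and the construction is optimal.

**Theorem 2.** *Let $X$ be a crystal with any number of species and period lattice $\Lambda$. Suppose that $C(\Lambda)$ is finite, and write $|C(\Lambda)\cap G|=2^m$. Then every crystal with the same $(8m+8)$-deck for $G$ is $G$-congruent to $X$.*

The atomic positions within the cell are arbitrary, and nothing is assumed about the lattice of the competing crystal. The proof first shows that eight-point directed counts fix a crystal up to translation. Products of at most $m+1$ such counts then resolve the unknown orientation.

The two theorems give the least order that determines all crystals with period lattice commensurate with $\Lambda$. For almost every choice of cell parameters within each system, it is as follows.

| Lattice system | Order of $C(\Lambda)$ | Threshold for $O(3)$ | Threshold for $SO(3)$ |
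|---|---|---|---|
| Triclinic | 2 | 16 | 8 |
| Monoclinic | 4 | 24 | 16 |
| Orthorhombic | 8 | 32 | 24 |

## IV. Conclusions

The mechanism that hides the relative orientation of two modules on a ring becomes much stronger in a three-dimensional crystal. It survives summation over all atoms and persists through 31-body order. For lattices with finite coincidence group, no construction can do better.

Our examples have enormous unit cells and are not candidate materials. They show what a completeness guarantee for a many-body expansion would have to cover. Tetragonal, rhombohedral, hexagonal and cubic lattices have infinite coincidence groups. The lower bound of 32 applies to them, and we leave open whether it is also their exact threshold.

# Supplementary material

## S1. Construction of the degenerate crystals

**Coordinates and signs.** The elements of $P$ are commuting involutions of $\mathbb Q\Lambda$, so they are simultaneously diagonalizable over $\mathbb Q$. Choose independent common eigenvectors $a_1,a_2,a_3\in\Lambda$ as a coordinate basis, so that $\mathbb Z^3\subset\Lambda$.

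Let $\Xi=\{\pm1\}^3$ be the group of all diagonal sign matrices in this basis, whether orthogonal or not. Then $P\subset\Xi$. After reordering the basis, $g\mapsto(g_1,\ldots,g_m)$ maps $P$ bijectively to $\{\pm1\}^m$.

Let $\Xi$ act on sign words $\sigma=(\sigma_0,\ldots,\sigma_m)$ by

$$
g\sigma=(g_1\cdots g_m\sigma_0,\ g_1\sigma_1,\ldots,g_m\sigma_m).
$$

This preserves the parity $\sigma_0\cdots\sigma_m$, and $P$ acts simply transitively on each parity class.

**Channels.** Set $(q_0,q_1,q_2,q_3)=(2,3,5,7)$. Module $0$ has four channels, and each module $i=1,\ldots,m$ has two. Their definitions, for $z\in\mathbb Z^3$ and cyclic coordinate indices, are:

| Channel $c$ | Modulus $q_c$ | Value $v_c(z,\sigma)$ | Mask $u_c(z)$ |
|---|---|---|---|
| $(0,j)$, $j=1,2,3$ | $2$ | $z_j$ | $z_1$ |
| $(0,0)$ | $2$ | $z_1+z_2+z_3+(1-\sigma_0)/2$ | $z_1$ |
| $(i,i+1)$ | $q_i$ | $z_i+z_{i+1}+\sigma_i$ | $z_i+z_{i+1}$ |
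| $(i,i+2)$ | $q_i$ | $z_i+z_{i+2}$ | $z_i+z_{i+2}$ |

Assign distinct primes $p_c>7$ to the channels. Channel $c$ is *on* at $(z,\sigma)$ if

$$
\big(v_c(z,\sigma)\bmod q_c\big)=\big(u_c(z)\bmod p_c\big),
\tag{S1}
$$

where both sides are least nonnegative residues, compared as integers. For each value, exactly one of the $p_c$ mask residues satisfies this condition.

**Atoms.** Give the $2m+4$ channels distinct offsets $r_c$ among $(1,1,1),\ldots,(10,1,1)$. Choose $b\in\mathbb Z^3$ with all $b_i>10$ and with the three lengths $b_i|a_i|$ distinct. The eight points $gb$, $g\in\Xi$, are the corners of a box containing every $gr_c$. Take an integer $M$ so large that the gaps between the $M\mathbb Z^3$-translates of this box exceed its diameter. Define

$$
X_\sigma=\{Mz+gb\}\ \cup\ \{Mz+gr_c:\ c\text{ is on at }(gz,g\sigma)\},
\tag{S2}
$$

with $z\in\mathbb Z^3$ and $g\in\Xi$. If $L$ is the product of all the primes used, $X_\sigma$ has period lattice $ML\mathbb Z^3$. Since $\Xi$ is abelian and $h^2=1$ for $h\in\Xi$,

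$$
hX_\sigma=X_{h\sigma}\qquad(h\in\Xi).
\tag{S3}
$$

We take $X$ and $X'$ to correspond to words of opposite parity.

**Shares.** Call $(c,g)$ the type of the site $Mz+gr_c$. For $c=(i,j)$ with $i\ge1$, put $\epsilon=g_ig_j$. Then $v_c(gz,g\sigma)=g_iV_{ij\epsilon}$ and $u_c(gz)=g_iU_{ij\epsilon}$, where

$$
V_{ij\epsilon}(z,\sigma)=z_i+\epsilon z_j+\delta_{j,i+1}\sigma_i,
\qquad
U_{ij\epsilon}(z)=z_i+\epsilon z_j .
$$

We assign this type to the share $(i,j,\epsilon)$.

For $c=(0,j)$, assign all eight types to one share, with $V_{0j}=v_c$ and $U_{0j}=z_1$. Here $v_c(gz,g\sigma)$ differs from $V_{0j}(z,\sigma)$ modulo two by a constant depending only on $g$, and $u_c(gz)=g_1U_{0j}(z)$.

Every module now has four shares. In module $i$, the linear parts of any three values are independent modulo $q_i$. All four together satisfy

$$
\sum_{\epsilon=\pm1}\big(V_{i,i+1,\epsilon}-V_{i,i+2,\epsilon}\big)=2\sigma_i\quad(i\ge1),
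\qquad
\sum_{j=0}^3V_{0j}\equiv\frac{1-\sigma_0}{2}\pmod2 .
\tag{S4}
$$

Their residues therefore determine $\sigma_i$.

**Equality of the decks.** Fix $\tau\subset\mathbb Z^3$ with $n\le8m+7$ points. For $w$ uniform in $\mathbb Z_L^3$, let

$$
\pi_\tau(\sigma)=\Pr[\tau+Mw\subset X_\sigma].
$$

We claim that $\pi_\tau$ is independent of at least one sign. If some point of $\tau$ is neither a corner nor a channel site, then $\pi_\tau=0$. Corners are always occupied and can be ignored. Each remaining point belongs to one of the $4m+4$ shares, so some share $s_*$ contains at most one point of $\tau$. Let $i$ be its module.

For a point $y$ in share $s$, the occupancy of $y+Mw$ is decided by the comparison (S1) between

$$
\pm V_s(w,\sigma)+\alpha\quad\text{and}\quad\pm U_s(w)+\beta.
$$

The signs and the constants $\alpha,\beta$ depend only on $y$.

By the Chinese remainder theorem, the residues of $w$ modulo distinct primes are independent. Moreover, $w_j+w_k$ and $w_j-w_k$ are independent and uniform modulo any odd prime when $j\ne k$. Hence the masks of all shares are independent, uniform, and independent of all the values. The values of different modules are also independent.

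If $s_*$ contains a point, averaging over its mask replaces that point's condition by the factor $1/p_c$. In either case, only three values of module $i$ remain. They are jointly uniform whatever $\sigma_i$ is, and no other value involves $\sigma_i$. This proves the claim, and gives

$$
\sum_\sigma\sigma_0\cdots\sigma_m\,\pi_\tau(\sigma)=0.
\tag{S5}
$$

The directed counts are

$$
d_n^{X_\sigma}(\tau)=L^3\sum_{t\in\{0,\ldots,M-1\}^3}\pi_{\tau+t}(\sigma),
$$

and they vanish for clusters not contained in a translate of $\mathbb Z^3$. By Eq. (S3), summing over $P$ amounts to summing over one parity class. Equation (S5) thus gives $D_n^X=D_n^{X'}$ for all $n\le8m+7$.

**Noncongruence.** Suppose that an isometry carries $X_\sigma$ to $X_{\sigma'}$. Two atoms lie in the same box exactly when their distance is at most the box diameter. Each box is the convex hull of its atoms, so the isometry maps boxes to boxes. Because the three edge lengths differ, its linear part is some $h\in\Xi$. It also maps box centers to box centers. Therefore

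$$
X_{h\sigma}+Mw=X_{\sigma'}\qquad\text{for some }w\in\mathbb Z^3.
$$

Fix a site type $(c,g)$. As $z$ varies, its value and mask for $(z,\sigma')$ run over all of $\mathbb Z_{q_c}\times\mathbb Z_{p_c}$. The corresponding pair for $(z-w,h\sigma)$ differs by a constant shift. This shift must preserve the set $\{(a,a):0\le a<q_c\}$ defined by Eq. (S1). The projection of that set to $\mathbb Z_{p_c}$ is nonempty and proper, so the second component of the shift is zero. The first is then zero too.

It follows that $V_s(z,\sigma')\equiv V_s(z-w,h\sigma)$ for every share. Equation (S4) gives $\sigma'=h\sigma$, so the words have the same parity. This proves Theorem 1. ∎

**Binary alloys.** If $P$ preserves $\Lambda$ itself, place a second species on $\Lambda\setminus X_\sigma$. Its occupancy on $\Lambda$ is $1-f$. Expanding the products in Eq. (1) expresses every mixed count through single-species counts of no higher order and a common constant. The symmetrized counts therefore still agree through order $8m+7$.

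## S2. Reconstruction up to translation

**Lemma 1.** *Two $\Lambda$-periodic crystals with the same $d_8$ are translates of one another.*

The bound for general rational weights is twelve [9,10], so we give a proof that uses binary occupancies. The use of Galois conjugates and of sums of generators follows Refs. [8–10].

**Reduction to a finite group.** Regard $X,X'$ as finite labeled subsets of $T$. They generate a group $\mathbb Z^s\times H_0$, where the finite group $H_0$ can be generated by three elements. Choose a large prime $\ell\nmid|H_0|$ and a homomorphism $\mathbb Z^s\to\mathbb Z_\ell$ such that the induced map to $H=\mathbb Z_\ell\times H_0$ is injective on $(X-X)\cup(X'-X')$.

The images have binary occupancies. Their directed counts are sums of the original ones and hence agree. If the images are translates, then $X-x$ and $X'-x'$ have the same labeled image for suitable atoms $x,x'$, and injectivity gives $X-x=X'-x'$. We may therefore work in $H$. Every subgroup of its dual $A$, written additively, can be generated by three elements.

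**Fourier phases.** Let $F(k),F'(k)$ be the vectors, indexed by species, of Fourier coefficients of the occupancies $f,f'$. Equality of the counts gives

$$
\bigotimes_{i=1}^nF(k_i)=\bigotimes_{i=1}^nF'(k_i)
\qquad\text{if }\sum_i k_i=0,\quad n\le8.
$$

The case $n=2$ shows that the transforms have a common support $S=-S$, and that $F'=\varphi F$ on $S$ with $|\varphi|=1$. Also $0\in S$ and $\varphi(0)=1$. The case $n=4$ lets us extend $\varphi$ consistently to $\Sigma=S+S$ by $\varphi(k+k')=\varphi(k)\varphi(k')$. We then have

$$
\prod_{i=1}^n\varphi(u_i)=1
\qquad\text{if }u_i\in\Sigma,\quad\sum_i u_i=0,\quad n\le4.
\tag{S6}
$$

Translating $f'$ multiplies $\varphi$ by a character of $A$, and every character can be obtained in this way.

The coefficients at different generators of $\langle k\rangle$ are Galois conjugates. Thus, for $k\in S$, all these generators belong to $S$. Every element of $2\langle k\rangle$ is a sum of two generators, as one checks modulo each prime dividing the order of $k$. Consequently $2\langle k\rangle\subset\Sigma$, and by Eq. (S6), $\varphi$ is a homomorphism on this subgroup.

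**A first translation.** For each prime $p$, let $W_p$ consist of the elements of $p$-power order in $\bigcup_{k\in S}2\langle k\rangle$. Any generating set of an abelian $p$-group of rank at most three contains at most three elements that generate it. Choose such $u_1,u_2,u_3\in W_p$ for $\langle W_p\rangle$, allowing zeros.

By the three-term case of Eq. (S6),

$$
\sum_i a_iu_i\longmapsto\prod_i\varphi(a_iu_i)
$$

is a well-defined character of $\langle W_p\rangle$. By the four-term case, it agrees with $\varphi$ on $W_p$. Multiply these characters over all $p$ and extend the result to $A$. After translating $f'$, we may assume

$$
\varphi=1\quad\text{on }2\langle k\rangle\quad\text{for every }k\in S.
\tag{S7}
$$

In particular, $\varphi(k)=\pm1$ on $S$. If $k'$ generates $\langle k\rangle$, then $k+k'\in2\langle k\rangle$, so $\varphi(k')=\varphi(k)$.

**A parity observation.** Write $H=H_2\times H_o$, $A=A_2\times A_o$ and $k=k_2+k_o$ for the decompositions into parts of 2-power and odd order. Suppose that two binary functions $f,\tilde f$ have transforms related by $\tilde F(k)=\varepsilon(k_o)F(k)$, with $\varepsilon=\pm1$. Then $f=\tilde f$. Indeed,

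$$
|H_o|\,\big(f(y)-\tilde f(y)\big)
=2\sum_{\substack{\chi\in A_o\\ \varepsilon(\chi)=-1}}\ \sum_{w\in H_o}f(y-w)\chi(w).
$$

The right side is twice an algebraic integer, so the integer on the left is even. Since $|H_o|$ is odd, the occupancies agree.

Put $K=\langle k_2:k\in S\rangle$ and $E=\Sigma\cap A_2\subset K$. We claim that $E$ generates $K$. Suppose that $t\in H_2$ annihilates $E$. For $k\in S$ we have $2k_2\in E$, so $k(t)=\pm1$. If $k,k'\in S$ have the same odd part, then $k-k'\in E$, so $k(t)=k'(t)$. The parity observation, applied to each species, shows that $f$ is invariant under translation by $t$. Hence $t$ annihilates $S$ and $K$, and the claim follows by duality.

**A second translation.** If $e=k+k'\in E$ and $a$ is odd, then $ae\in E$ and $\varphi(ae)=\varphi(e)$. To see this, multiply $k,k'$ by an integer congruent to $a$ modulo $|A_2|$ and to $1$ modulo $|A_o|$.

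Choose a basis of $K/2K$ from $E$, and let $\theta$ be the character of $K/2K$ that agrees with $\varphi$ on this basis. Any $e\in E$ is congruent modulo $2K$ to a sum of distinct basis elements $e_1,\ldots,e_r$. Complete these $r$ elements to a basis using at most $3-r$ elements $\kappa_j$ of the form $k_2$, $k\in S$. The resulting elements generate $K$, so

$$
e=\sum_{i=1}^r(1+2a_i)e_i+\sum_j2b_j\kappa_j
$$

for some integers $a_i,b_j$. This relation has at most four terms, all in $\Sigma$. Equations (S6) and (S7) give $\varphi(e)=\prod_i\varphi(e_i)=\theta(e)$.

Extend $\theta$ to a character of $A$ that is trivial on $A_o$, and remove it by translating $f'$. Now $\varphi=1$ on $E$, and still $\varphi=\pm1$ on $S$. Thus $\varphi(k)$ depends only on $k_o$. The parity observation gives $f'=f$. ∎

## S3. Reconstruction up to isometry

**Finite coincidence groups.** Suppose that $g\in C(\Lambda)$ and $g^2\ne1$. Then $B=g-g^{-1}$ is nonzero and skew-symmetric, and it maps $\mathbb Q\Lambda$ into itself. The Cayley transforms $(1+sB)(1-sB)^{-1}$, $s\in\mathbb Q$, are infinitely many elements of $C(\Lambda)$. In a finite coincidence group every element therefore squares to one, so the group is a product of at most three copies of $\mathbb Z_2$.

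To obtain the generic groups in Sec. III B, use the conventional cell. Its Gram matrix ranges over an open subset of a linear space: all symmetric matrices, block-diagonal matrices with blocks of sizes two and one, or diagonal matrices, respectively. A rational change of basis that does not preserve every form in this space preserves only a proper subspace of them. There are countably many such changes of basis. Outside a null set, $C(\Lambda)$ thus consists of the maps preserving every form in the space. These are $\pm I$, the four maps $(\pm I_2)\oplus(\pm1)$, and the eight diagonal sign matrices.

**Removing accidental congruences.** A cluster may fit into a crystal in an orientation unrelated to the lattice. Moving its atoms by lattice vectors excludes this.

**Lemma 2.** *Let $Y_1,Y_2$ be crystals with period lattices $\Lambda_1,\Lambda_2$, let $\Lambda$ be a lattice, and let $y_1,\ldots,y_n\in\mathbb R^3$ with $n\ge5$. There are distinct, noncoplanar points $y_i'\in y_i+\Lambda$ such that every isometry carrying all of them into $Y_j$ has a linear part $g$ with $g(\mathbb Q\Lambda)=\mathbb Q\Lambda_j$.*

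*Proof.* Choose $y_1',\ldots,y_4'$ affinely independent. Since $Y_j-Y_j$ is locally finite, only finitely many linear parts $g$ can carry these four points into $Y_j$. If such a $g$ fails the conclusion, then $\Lambda\cap g^{-1}\Lambda_j$ has rank at most two. The vectors $\lambda\in\Lambda$ satisfying

$$
g(y_5+\lambda-y_1')\in Y_j-Y_j
$$

lie in finitely many cosets of this subgroup, and hence in finitely many planes. Choose $y_5'=y_5+\lambda$ avoiding all these planes and the previous points. Choose the remaining points to be distinct. ∎

**From decks to symmetrized counts.** Let $X$ be as in Theorem 2, and set $P=C(\Lambda)\cap G$ and $n=8m+8$. Let $X'$ have period lattice $\Lambda'$ and the same $n$-deck.

Apply Lemma 2 to $X,X'$, with all $y_i$ equal to one atom of $X$. The resulting cluster lies in $X$, so a $G$-congruent copy lies in $X'$. Hence some $g\in G$ maps $\mathbb Q\Lambda$ to $\mathbb Q\Lambda'$. Replace $X'$ and $\Lambda'$ by their images under $g^{-1}$, and then replace $\Lambda$ by $\bigcap_{h\in P}h(\Lambda\cap\Lambda')$. Both crystals now have the same $P$-invariant period lattice, and $C(\Lambda)$ is unchanged.

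For arbitrary arguments $(\boldsymbol y,\boldsymbol c)$, let $\tau$ be the labeled cluster supplied by Lemma 2. Count, per cell, the isometries with linear part in $G$ that embed $\tau$ in $X$. All these linear parts lie in $P$, so the count is $D_n^X(\boldsymbol y,\boldsymbol c)$. It is also the number of copies of $\tau$ per cell, multiplied by the finite number of $G$-congruences of $\tau$ with itself. The same holds for $X'$. Therefore

$$
D_n^X=D_n^{X'}.
\tag{S8}
$$

**Aligning the signs.** If $m=0$, Lemma 1 finishes the proof. Otherwise we use the standard argument for separating orbits of $\mathbb Z_2^m$; see Ref. [15] for general abelian groups. For a character $\chi$ of $P$ and an argument $\boldsymbol a$ of $d_8$, put

$$
J_{\chi,\boldsymbol a}(X)=\sum_{g\in P}\chi(g)\,d_8^{gX}(\boldsymbol a).
$$

These real numbers determine $d_8^X$, and satisfy $J_{\chi,\boldsymbol a}(hX)=\chi(h)J_{\chi,\boldsymbol a}(X)$.

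Suppressing species labels, Eq. (1) gives

$$
d_r^X(\boldsymbol y)\,d_s^X(\boldsymbol y')
=\sum_{u\in T}d_{r+s}^X(\boldsymbol y,\boldsymbol y'+u).
$$

A product of at most $m+1$ of the $J$'s is therefore a fixed linear functional of $d_n^X$. If the product of their characters is trivial, it equals its own $P$-average. By Eq. (S8), it then takes the same value on $X$ and $X'$.

Applying this to $J^2$ gives $J(X')=\pm J(X)$ for every $J$. Among those that are nonzero at $X$, choose a maximal family $J_1,\ldots,J_s$ with independent characters, so that $s\le m$. By independence, we may replace $X$ by some $hX$, $h\in P$, so that $J_i(X)=J_i(X')$ for all $i$.

The character of any other $J$ with $J(X)\ne0$ is a product of some of the chosen characters. Multiplying $J$ by the corresponding $J_i$ gives an invariant product of at most $m+1$ factors. Cancelling the nonzero $J_i$ yields $J(X)=J(X')$.

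Thus $d_8^X=d_8^{X'}$, and Lemma 1 proves Theorem 2. ∎
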